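# Asymptotically Optimal Auto-Scaling for Resource Reservation, with Logarithmic Loss for Generic Workloads

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a cluster of $L$ servers that hosts jobs under multi-resource packing constraints. Jobs arrive as Poisson processes with rates proportional to $L$ and earn reward during exponential service times. Each job must be placed or rejected on arrival. Psychas and Ghaderi gave a reservation policy that needs no traffic rates and asymptotically earns $1/2$ of the optimal reward, or $1-1/e$ under a monotonicity assumption.

We give a reservation policy that needs no traffic rates and whose ratio tends to **one** for every workload. We bound its additive loss against the linear programming benchmark in terms of its reservation factor $g$. For $g=\sqrt L$, the loss is $O(\sqrt L)$. Outside finitely many hyperplanes of workloads, the loss is $O(g)$ whenever $C_0\log L\le g\le\sqrt L$, where $C_0$ depends on the instance. The policy migrates $O(L/g)$ jobs per unit time. A variant that never migrates has loss $O(g)$ for every workload when $C_0\sqrt L\le g\le L$. On an explicit class of instances these bounds are tight: the least loss of a Markov policy with at most $M$ migrations per unit time is $\Theta\big(\log L+L/(M+\sqrt L)\big)$.

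## 1 Introduction

Cloud providers sell Virtual Machines (VMs) of many shapes and prices, and pack several of them into each server. When demand exceeds capacity, a provider must choose which requests to refuse and which combinations of VMs to host. The best choice depends on traffic rates that are rarely known in advance. A poor choice is costly to undo, because a running VM must either be left to finish or be migrated.

Psychas and Ghaderi [1] modeled this problem as a loss system with $L$ servers. Their Dynamic Reservation Algorithm (DRA) follows a greedy packing of the current jobs, keeps $g(L)=\omega(\log L)$ spare slots, and migrates at most one job per departure. Their main theorem says that, as $L\to\infty$, DRA earns at least $1/2$ of the optimal reward, and at least $1-1/e$ under a "monotone greedy" property. Both guarantees allow a loss of order $L$, and the greedy packing can in fact lose that much.

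In this paper we ask how small the loss can be, and how much migration that requires. As an example, suppose a server holds either two small VMs or one large VM. Both types pay one unit per unit time, and each has offered load $L$. Ideally, half of the servers would hold pairs of small VMs and the rest would hold large ones. However, the number of small VMs fluctuates, and their departures leave half-empty servers that cannot take a large VM. We show that the best possible loss in this example has order $\sqrt L$ without migration. It falls to order $\log L$ if a fraction of order $1/\log L$ of the jobs may be migrated.

### 1.1 Related Work

The closest work is [1], and we know of no better ratio in this model for a policy that does not use the traffic rates. When the workload is known, a static partition of the servers is asymptotically optimal, as noted in [1]. Erlang's formula bounds its loss by $O(\sqrt L)$.

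In classical loss networks, resources form large pools and there is no placement decision. Trunk reservation [2] and penalty function control [3] are standard policies there. Xie, Gurvich and Küçükyavuz [4] obtained logarithmic loss in overloaded networks, together with a matching lower bound. Their threshold policy is built from a solution of the linear program, so it requires the rates. Bray [5] showed that, with one pool and two classes, lookahead removes this loss. Our logarithmic bound holds with packing constraints, for a policy that never solves the linear program.

With infinitely many servers, the usual objective is the number of occupied servers. At system scale $r$, Stolyar and Zhong [6] obtained a gap of $O(r^a)$ for any $a\in(1/2,1)$ without the rates. Hong, Xie and Wang [7] obtained $O(\sqrt r)$ with known rates. These models have no admission control. Stolyar [8] treated a finite system with blocking and proved local stability under subcritical load. Tradeoffs between repacking and efficiency are known for adversarial bin packing [9], whereas ours concerns steady state.

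Several of our ingredients come from earlier work. Piecewise quadratic potentials with sublinear safety stocks appear in [6]. Draining a server whose configuration has low weight appears in [10]. Our rounding lemma is a form of $\varepsilon$-complementary slackness [11], and the exponential test functions follow Hajek [12].

### 1.2 Contributions

**Priced Reservation.** Our policy prices each job type by its number of spare slots, and reassigns a server only when the gain exceeds a fixed tolerance. For suitable $g$, it is asymptotically optimal for every workload, with or without migration. With migration, its loss can be made $O(\log L)$ whenever the dual linear program has a unique solution (Theorem 1).

**Lower Bounds.** If the dual solution is not unique, every Markov policy loses $\Omega(\sqrt L)$. Under explicit conditions on a unique dual solution, we determine the order of the least loss for every migration budget (Theorem 2 and Corollary 1).

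**The Greedy Ratio.** We also show that DRA achieves $1-1/e$ without the monotone greedy property, a question left open in [1] (Proposition 1).

**Analysis Technique.** We work directly with the generator of the $L$-server system. One Lyapunov function controls the reward. A second one, flattened near the optimal prices, shows that large price errors have probability exponentially small in $g$.

### 1.3 Notations

We write $|\cdot|$ for the Euclidean norm, $e_j$ for the $j$-th unit vector, and $x^+=\max\{x,0\}$. Vector inequalities are componentwise. The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on the instance and on the tolerance $\varepsilon$ introduced below, but not on $L$, $g$ or the state.

## 2 Model and Definitions

We use the model of [1].

**Cloud Model.** There are $L$ identical servers and $J$ job types. A configuration $k\in\mathbb Z_+^J$ is feasible if one server can hold $k_j$ jobs of each type $j$ at once. The set $\mathcal K$ of feasible configurations is finite and contains every $e_j$. It is also monotone: removing jobs preserves feasibility. Let $K=\max_{k\in\mathcal K}\sum_jk_j$. The jobs in server $\ell$ form its *placement* $\hat k^\ell\in\mathcal K$, and $Y=\sum_\ell\hat k^\ell$.

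**Traffic and Reward Model.** Type-$j$ jobs arrive as a Poisson process of rate $\lambda_jL$. An admitted job stays for an exponential time of rate $\mu_j$ and earns reward at rate $u_j$. All these parameters are positive, and all arrival processes and service times are independent. The workload is $\rho$, with $\rho_j=\lambda_j/\mu_j$. The total rate of arrivals and departures is at most
$$R:=\Big(\sum_j\lambda_j+K\mu_{\max}\Big)L.$$

**Optimization Objective.** A *Markov policy* acts at arrivals and departures, possibly at random, using the placements and a finite memory. It may migrate jobs between servers instantaneously, but it never drops an admitted job. The system is then a finite Markov chain. Expectations without a time argument refer to a stationary distribution, and our bounds hold for every such distribution.

Let $F^\pi(L)=\mathbb E[u\cdot Y]$ be the reward of policy $\pi$, and let $F^\star(L)$ be its supremum over policies. Let $M^\pi(L)$ be the mean number of migrations per unit time.

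We use two standard facts. First, flow balance gives
$$\mu_j(L\rho_j-\mathbb EY_j)=\text{rate of type-}j\text{ rejections}.\tag{1}$$
Second, comparison with a system that admits every job gives a coupling $Y\le Y^\infty$. Here the $Y_j^\infty$ are independent Poisson variables with means $L\rho_j$.

## 3 A Static Optimization and its Prices

The benchmark is the linear program
$$U^\star=\max\Big\{u\cdot y:\ y\le\rho,\ \ y\le\sum_{k\in\mathcal K}x_kk,\ \ \sum_{k\in\mathcal K}x_k=1,\ \ x\ge0\Big\}.$$
For a price vector $p$, define
$$v(p)=\max_{k\in\mathcal K}p\cdot k,\qquad \phi(p)=v(p)+(u-p)\cdot\rho .$$
By duality, $U^\star=\min_{0\le p\le u}\phi(p)$.

The *loss* of a policy is $\Delta^\pi(L)=LU^\star-F^\pi(L)$. For any minimizer $p^\star$,
$$\Delta^\pi(L)=\mathbb E\big[Lv(p^\star)-p^\star\cdot Y\big]+\sum_j(u_j-p_j^\star)(L\rho_j-\mathbb EY_j).\tag{2}$$
Every term is nonnegative, by (1) and because $p\cdot Y\le Lv(p)$ in every state. Hence $F^\star(L)\le LU^\star$, and
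$$\frac{F^\pi(L)}{F^\star(L)}\ge1-\frac{\Delta^\pi(L)}{LU^\star}.\tag{3}$$

### 3.1 Greedy Solution

We recall the greedy assignment of [1]. After a suitable renumbering of the types, let $k^{(i)}$ maximize $u\cdot k$ among configurations that use only types $i,\dots,J$. There are numbers $z_i\ge0$ with $\sum_{l\le i}z_lk_i^{(l)}=\rho_i$ for all $i$. Configuration $k^{(i)}$ receives the fraction $x_i=\min\{z_i,\,1-\sum_{l<i}x_l\}$ of the servers. The resulting reward is $U^{(g)}=\sum_ix_i\,u\cdot k^{(i)}$.

It is proved in [1] that $\liminf_LF^{\rm DRA}(L)/L\ge U^{(g)}$ when the reservation factor is $\omega(\log L)$ and $o(L)$. The classical greedy recursion [13] sharpens the comparison with $U^\star$.

**Proposition 1.** *For every instance, $U^{(g)}\ge\big(1-(1-1/J)^J\big)U^\star$. Hence DRA asymptotically earns at least $1-1/e$ of the optimal reward.*

*Proof.* Let $G_i=\sum_{l\le i}x_l\,u\cdot k^{(l)}$. If $x_i=z_i$ for all $i$, then $G_J\ge u\cdot\rho\ge U^\star$. Otherwise $\sum_ix_i=1$.

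Suppose $x_i>0$. Then $x_l=z_l$ for all $l<i$, so $G_{i-1}\ge\sum_{l<i}u_l\rho_l$. Evaluating $\phi$ at $(0,\dots,0,u_i,\dots,u_J)$ gives $U^\star\le u\cdot k^{(i)}+G_{i-1}$. Therefore
$$U^\star-G_i\le(1-x_i)(U^\star-G_{i-1}),$$
which also holds when $x_i=0$. We conclude that $U^\star-G_J\le U^\star\prod_i(1-x_i)\le(1-1/J)^JU^\star$. ∎

The examples in [1] approach this bound, so a better ratio requires giving up the greedy assignment.

### 3.2 Optimal Prices

**Definition 1.** The workload $\rho$ is *regular* if $\phi$ has a unique minimizer $p^\star$ on $\{0\le p\le u\}$, and *singular* otherwise. For a regular workload, a configuration $k$ is *tight* if $p^\star\cdot k=v(p^\star)$.

The optimal pairs $(p,v(p))$ form a bounded face of the polyhedron
$$\mathcal P=\{(p,v):\ 0\le p\le u,\ \ v\ge p\cdot k\ \text{ for all }k\in\mathcal K\},$$
which does not depend on the traffic. For a regular workload, this face is a vertex. For a singular workload, two distinct vertices satisfy $v-\tilde v=(p-\tilde p)\cdot\rho$. Singular workloads therefore lie on finitely many hyperplanes.

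Let $\delta_0$ be the smallest positive number among $p_j$, $u_j-p_j$ and $v-p\cdot k$, taken over all vertices $(p,v)$, types $j$ and configurations $k$. Set $\delta=\delta_0/(16K)$.

**Lemma 1 (Price Rounding).** *There is $\varepsilon_0\in(0,\delta_0/2]$, depending only on $\mathcal K$ and $u$, with the following property. Let $0<\varepsilon\le\varepsilon_0$ and $0\le p\le u+\varepsilon\mathbf 1$. Then there is $p'$ with $0\le p'\le u$ and $|p'-p|\le\delta$ such that*

1. *$p_j'=0$ whenever $p_j=0$;*
2. *$p_j'=u_j$ whenever $p_j>u_j-\varepsilon$;*
3. *$p'\cdot k=v(p')$ whenever $k\in\mathcal K$ and $p\cdot k>v(p)-\varepsilon$.*

*Proof.* See Appendix A. ∎

## 4 Priced Reservation Algorithm

The Priced Reservation Algorithm (PRA) has a reservation factor $g\ge2K$ and a fixed tolerance $\varepsilon\in(0,\varepsilon_0]$.

**Slots.** Each server $\ell$ is assigned a configuration $k^\ell\in\mathcal K$, which gives it $k_j^\ell$ slots of type $j$. After a reassignment, the server may hold jobs for which it has no slot. We call it *draining* if $\hat k^\ell\not\le k^\ell$. The *reserve* and the number of *excess jobs* are
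$$Z=\sum_\ell k^\ell-Y,\qquad N=\sum_{\ell,j}(\hat k_j^\ell-k_j^\ell)^+.$$
Server $\ell$ is *releasable* if $k^\ell\le Z$.

**Prices.** The price of type $j$ is $p_j=p_j(Z_j)$, where
$$p_j(z)=\big(u_j+\varepsilon(1-z/g)\big)^+.$$
Thus $p_j<u_j$ exactly when $Z_j>g$. A state is *settled* if every releasable server satisfies $p\cdot k^\ell>v(p)-\varepsilon$.

**Two Variants.** At most $m$ servers may drain at a time. PRA uses $m=1$ and migrates excess jobs. The variant $\mathrm{PRA}_0$ uses $m=\lfloor g/K\rfloor$ and waits for excess jobs to finish.

> **Algorithm 1.** When a type-$j$ job arrives, perform the steps below. All tests, prices and releasable servers are determined from the state just before the arrival. Ties are broken by a fixed rule.
>
> 1. **Admission.** If $Z_j>g$, place the job in an empty type-$j$ slot of a server that is not draining. Otherwise reject it.
> 2. **Reassignment.** If the state is not settled and fewer than $m$ servers are draining, choose a releasable server with the least $p\cdot k^\ell$. Reassign it to a configuration $k^+$ that maximizes $p\cdot k$.
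> 3. **Migration (PRA only).** If a server is draining, move one of its excess jobs to an empty slot of the same type in another server.
>
> Departures trigger no action.

**Initialization.** We may start from any state with $Z\ge0$ and at most $m$ draining servers. For example, we may set $k^\ell=\hat k^\ell$ for all $\ell$.

**Lemma 2.** *Under both variants, every step can be carried out, $Z\ge0$ at all times, and at most $m$ servers are draining.*

*Proof.* See Appendix B. ∎

We can now state the main result.

**Theorem 1.** *Fix an instance and $\varepsilon\in(0,\varepsilon_0]$. There are positive constants $c,C,C_0$ such that the following hold for all large $L$.*

*(a) If $2K\le g\le\sqrt L$, then $\Delta^{\rm PRA}(L)\le CL/g$ and $M^{\rm PRA}(L)\le CL/g$. Moreover, for every initial state and every $t\ge0$,*
$$\mathbb E[u\cdot Y(t)]\ge LU^\star-CLe^{-ct}-CL/g.$$

*(b) If $\rho$ is regular and $C_0\log L\le g\le\sqrt L$, then $\Delta^{\rm PRA}(L)\le Cg$.*

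*(c) If $C_0\sqrt L\le g\le L$, then $\Delta^{{\rm PRA}_0}(L)\le Cg$.*

*Remark 1.* The constant $C_0$ depends on the traffic, but the policy need not know it. Take any $g=\omega(\log L)$ with $g\le\sqrt L$. By (3),
$$\lim_{L\to\infty}F^{\rm PRA}(L)/F^\star(L)=1$$
for every workload, and the loss is $O(g)$ for every regular workload. Likewise, $\mathrm{PRA}_0$ attains ratio one for every workload if $g=\omega(\sqrt L)$ and $g=o(L)$.

*Remark 2.* PRA migrates at most one job per arrival. It also solves one single-server knapsack problem per arrival. Unlike in DRA, the knapsack weights depend on the current prices.

The next theorem applies even to policies that know the traffic rates.

**Theorem 2.** *Fix an instance. There is $c>0$ such that, for all large $L$, every Markov policy $\pi$ satisfies the following.*

*(a) If $\rho$ is singular, then $\Delta^\pi(L)\ge c\sqrt L$.*

*(b) If $\rho$ is regular and some type $j$ has $0<p_j^\star<u_j$, then $\Delta^\pi(L)\ge c\log L$.*

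*(c) Suppose that, for a type $j$ as in (b), no two tight configurations differ by exactly one in coordinate $j$. Then*
$$\Delta^\pi(L)\ge\frac{cL}{M^\pi(L)+\sqrt L}.$$

**Corollary 1.** *Under the assumptions of Theorem 2(c), for every budget $M=M(L)\ge0$,*
$$\inf_{\pi:\,M^\pi(L)\le M}\Delta^\pi(L)=\Theta\Big(\log L+\frac L{M+\sqrt L}\Big).$$

*Proof.* The lower bound follows from Theorem 2(b) and (c). For the upper bound, take $C$ and $C_0$ from Theorem 1. If $M\ge C\sqrt L$, use PRA with $g=\max\{C_0\log L,\,CL/M\}$. Otherwise use $\mathrm{PRA}_0$ with $g=C_0\sqrt L$. ∎

In the example of Section 1, $\phi(p)=\max\{2p_1,p_2\}+2-p_1-p_2$. Its unique minimizer is $p^\star=(1/2,1)$, and the tight configurations are $(2,0)$ and $(0,1)$. So Corollary 1 applies with $j=1$.

We prove Theorem 1 in Sections 5 and 6, and Theorem 2 in Section 7.

## 5 Drift under PRA

This section covers both variants, with $2K\le g\le L$. Let $\mathcal G$ be the generator of the chain, so that $\mathbb E[\mathcal Gf]=0$ for every function $f$ of the state.

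### 5.1 A Potential Function

Let $I$ be the indicator that an arrival in the current state would trigger a reassignment or a migration. Define
$$A=\sum_j\Big[(u_j-p_j)^+(L\rho_j-Y_j)^++(p_j-u_j)^+Y_j\Big],$$
$$X=\sum_j(Y_j-L\rho_j)^+,\qquad \Pi=A+N+LI.$$
With $\sigma=\varepsilon/(2K)$, our potential is
$$H=u\cdot Y-\frac g{2\varepsilon}|p|^2-\sigma N.$$
The quantity $\Pi$ measures how fast the policy increases $H$.

**Lemma 3.** *In every state, $\mathcal GH\ge c\Pi-C(X+L/g)$.*

*Proof.* The function $-\frac g{2\varepsilon}p_j(z)^2$ has derivative $p_j(z)$, which is $(\varepsilon/g)$-Lipschitz. An event changes $Z$ by a vector $d$ with $|d|\le3K$. It therefore changes $-\frac g{2\varepsilon}|p|^2$ by at least $p\cdot d-C/g$. Apart from this error, the contributions to $H$ are as follows.

- A type-$j$ job is admitted exactly when $p_j<u_j$, so Step 1 contributes $(u_j-p_j)^+$.
- A reassignment has $p\cdot(k^+-k^\ell)\ge\varepsilon$ and creates at most $K$ excess jobs. It contributes at least $\varepsilon-\sigma K=\varepsilon/2\ge\sigma$.
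- A migration contributes $\sigma$.
- A type-$j$ departure contributes $p_j-u_j$, plus $\sigma$ if it lowers $N$. Departures that lower $N$ occur at total rate at least $\mu_{\min}N$.

Multiplying by the event rates gives
$$\mathcal GH\ge\sum_j\mu_j\Big[(u_j-p_j)^+(L\rho_j-Y_j)+(p_j-u_j)^+Y_j\Big]+\sigma\mu_{\min}N+\sigma LI\sum_j\lambda_j-\frac{CL}g.$$
The first sum is at least $\mu_{\min}A-CX$. ∎

### 5.2 Settled States

We next show that a settled state with small $A$ has nearly optimal reward. For any vector $q$, the definition of $Z$ gives
$$L\phi(q)-u\cdot Y=\sum_\ell\big(v(q)-q\cdot k^\ell\big)+q\cdot Z+(u-q)\cdot(L\rho-Y).\tag{4}$$
Since $Z\ge0$, the current prices satisfy $0\le p\le u+\varepsilon\mathbf 1$. Let $p'$ be their rounding from Lemma 1.

**Lemma 4.** *The inequality*
$$L\phi(p')-u\cdot Y\le C(\Pi+g)\tag{5}$$
*holds in every settled state. Under PRA, it holds in every state.*

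*Proof.* In a settled state, we bound the three terms of (4) at $q=p'$.

By property 3 of Lemma 1, releasable servers contribute zero to the first term. Every other server has a slot of some type $j$ with $Z_j<K$. Such a type has at most $Y_j+K$ slots in total. It also has $p_j-u_j\ge\varepsilon/2$, because $g\ge2K$. Hence at most $2A/\varepsilon+JK$ servers are not releasable, and each contributes at most a constant.

By property 1, $p_j'>0$ implies $p_j>0$, that is, $Z_j<g(1+u_j/\varepsilon)$. So the second term is at most $Cg$.

By property 2, $p_j'<u_j$ implies $u_j-p_j\ge\varepsilon$. So the third term is at most $u_{\max}A/\varepsilon$.

Finally, under PRA, a state that is not settled has $I=1$. Then $\Pi\ge L$, while the left side of (5) is at most $CL$. ∎

### 5.3 A Lyapunov Function

To absorb the term $X$ in Lemma 3, let $h(x)=\sqrt{(x^+)^2+L}$ and define
$$V=LU^\star-H+\kappa\sum_jh(Y_j-L\rho_j).$$

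**Lemma 5.** *For a sufficiently large constant $\kappa$, the jumps of $V$ are bounded by $C$, and in every state*
$$\max\{X,\ LU^\star-u\cdot Y\}\le V\le CL,\tag{6}$$
$$\mathcal GV\le-c(\Pi+X)+C(\sqrt L+L/g).\tag{7}$$
*In every settled state, and in every state under PRA,*
$$V\le C(\Pi+X+g+\sqrt L).\tag{8}$$

*Proof.* We have $x^+\le h(x)\le x^++\sqrt L$. For any minimizer $p^\star$ of $\phi$,
$$u\cdot Y\le Lv(p^\star)+(u-p^\star)\cdot Y\le LU^\star+u_{\max}X.\tag{9}$$
So (6) holds once $\kappa\ge u_{\max}+1$. The jumps are bounded because the prices are bounded and $0\le h'\le1$. Inequality (8) follows from (5) and $U^\star\le\phi(p')$.

The derivative $h'(x)=x^+/h(x)$ is $L^{-1/2}$-Lipschitz. Also,
$$xh'(x)=h(x)-L/h(x)\ge x^+-\sqrt L.$$
Type-$j$ jobs are admitted at rate at most $\lambda_jL$. Hence, with $x=Y_j-L\rho_j$,
$$\mathcal Gh(Y_j-L\rho_j)\le-\mu_jxh'(x)+C\sqrt L\le-\mu_jx^++C\sqrt L.$$
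Combining this with Lemma 3 and taking $\kappa$ large gives (7). ∎

## 6 Convergence Analysis

By (6), the loss is at most $\mathbb EV$.

### 6.1 Arbitrary Workloads

**Proof of Theorem 1(a).** Since $g\le\sqrt L\le L/g$, inequalities (7) and (8) give
$$\mathcal GV\le-c_1V+CL/g\tag{10}$$
for some $c_1>0$. It follows that $\mathbb EV\le CL/g$. By Gronwall's inequality, $\mathbb EV(t)\le CLe^{-c_1t}+CL/g$ from any initial state.

Taking expectations in (7) gives $\mathbb E\Pi\le CL/g$. The migration rate is at most $L\,\mathbb E[I]\sum_j\lambda_j\le C\,\mathbb E\Pi$. ∎

**Proof of Theorem 1(c).** Take $C_0\ge1$, so that $L/g\le\sqrt L\le g$.

In a state that is not settled, either $I=1$ or $N\ge m$. In both cases $\Pi\ge g/(2K)$. By (8), there is a constant $C_1$ such that every settled state with $V\ge C_1g$ has $\Pi+X\ge g$.

Hence (7) gives $\mathcal GV\le-cg+C\sqrt L$ whenever $V\ge C_1g$. These constants do not depend on $C_0$. For $C_0$ large, we obtain $\mathcal GV\le-c_2g$ in such states, with $c_2>0$. In all other states, $\mathcal GV\le Cg$. Since $V\ge0$ has bounded jumps, every state satisfies
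$$\mathcal G(V^2)\le2V\,\mathcal GV+CL\le-2c_2gV+Cg^2.$$
Taking expectations gives $\mathbb EV\le Cg$. ∎

### 6.2 Regular Workloads

In this subsection the policy is PRA, $\rho$ is regular, $\log L\le g\le\sqrt L$, and $L$ is large. We first record a tail bound for $V$.

**Lemma 6.** *For every $\gamma>0$ there is $c>0$ such that $\mathbb P(V>\gamma L)\le e^{-cL}$ for large $L$.*

*Proof.* See Appendix C. ∎

Call a state *good* if $|p-p^\star|<4\delta$. By the definition of $\delta_0$, every good state satisfies
$$p_j^\star>0\ \Rightarrow\ p_j>0,\qquad p_j^\star<u_j\ \Rightarrow\ p_j<u_j.\tag{11}$$
Moreover, if $\tilde k$ is tight and $k$ is not, then in a good state
$$p\cdot(\tilde k-k)>\delta_0-8K\delta=\delta_0/2\ge\varepsilon.\tag{12}$$
In particular, a reassignment from a good state always chooses a tight $k^+$.

**Proposition 2.** *The stationary probability that the state is not good is at most $Ce^{-cg}$.*

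*Proof.* Let $z_j^\star=g\big(1+(u_j-p_j^\star)/\varepsilon\big)$, so that $p_j(z_j^\star)=p_j^\star$. Define
$$S=\sum_\ell\big(v(p^\star)-p^\star\cdot k^\ell\big),\qquad Q=\sigma N+\sum_j\int_{z_j^\star}^{Z_j}\big(p_j^\star-p_j(z)\big)\,dz.$$
Here $S\ge0$ measures the use of non-tight configurations, and $Q$ measures the price error. The $j$-th integral equals
$$\frac g{2\varepsilon}(p_j-p_j^\star)^2+p_j^\star\big(Z_j-g(1+u_j/\varepsilon)\big)^+.$$
By (11), the last term vanishes in good states. Thus
$$Q\ge\sigma N+\frac g{2\varepsilon}|p-p^\star|^2,\quad\text{with equality in good states.}\tag{13}$$
Set $a_0=\frac g{2\varepsilon}(3\delta)^2$ and $a_1=\frac g{2\varepsilon}(4\delta)^2$. Every state with $Q<a_1$ is good, so it suffices to bound $\mathbb P(Q\ge a_1)$.

*Step 1: the drift of $S+Q$.* Up to an additive constant, $S+Q=(u-p^\star)\cdot Y-H$. Identity (4) at $q=p^\star$ gives
$$(u-p^\star)\cdot(L\rho-Y)\le LU^\star-u\cdot Y\le V.$$
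Therefore
$$\mathcal G\big((u-p^\star)\cdot Y\big)\le\sum_j\mu_j(u_j-p_j^\star)(L\rho_j-Y_j)^+\le\mu_{\max}(V+u_{\max}X).$$
Using Lemma 3 and $X\le V$, we get
$$\mathcal G(S+Q)\le-c\Pi+C(V+L/g).\tag{14}$$

Suppose $Q\ge a_0$. Since $N\le K$ under PRA and $g$ is large, (13) forces $|p-p^\star|\ge2\delta$. Hence $|p'-p^\star|\ge\delta$. By regularity and compactness, $\phi(p')\ge U^\star+\eta$ for a constant $\eta>0$. Then (5), (9) and $X\le V$ give
$$C(\Pi+g)\ge\eta L-u_{\max}V.$$
Substitute this into (14), and note that $g$ and $L/g$ are both $o(L)$. We obtain constants $\beta,\gamma>0$ such that
$$\mathcal G(S+Q)\le-2\beta L\quad\text{whenever }Q\ge a_0\text{ and }V\le\gamma L.\tag{15}$$

*Step 2: flattening $Q$ near the optimum.* For $\theta\in(0,1]$, let $\chi$ be a function with
$$\chi'(x)=\min\{1,e^{\theta(x-a_1)}\},$$
and put $w=\chi'(Q)$. The function $\log\chi'$ is $\theta$-Lipschitz, and $Q$ has bounded jumps. So a jump $d$ of $Q$ changes $\chi(Q)$ by at most $wd+C\theta w$. It follows that
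$$\mathcal G\big(S+\chi(Q)\big)\le(1-w)\,\mathcal GS+w\big[\mathcal G(S+Q)+C\theta L\big].\tag{16}$$
Fix $\theta$ so that $C\theta\le\beta$ in (16).

The first term on the right is never positive. Indeed, if $w<1$, then $Q<a_1$ and the state is good. Any reassignment then chooses a tight configuration, so $S$ cannot increase.

The second term is at most $CL$ in every state. If $Q<a_0$, it is at most $CLe^{-\theta(a_1-a_0)}$. If $Q\ge a_0$ and $V\le\gamma L$, it is at most $-w\beta L$ by (15). Since $w=1$ when $Q\ge a_1$, taking expectations in (16) gives
$$\beta L\,\mathbb P(Q\ge a_1,\ V\le\gamma L)\le CLe^{-\theta(a_1-a_0)}+CL\,\mathbb P(V>\gamma L).$$
Finally, $a_1-a_0=7\delta^2g/(2\varepsilon)$, and Lemma 6 bounds the last probability. ∎

Good prices prevent the creation of non-tight servers. We must also show that existing ones do not persist, although they may fail to be releasable.

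**Lemma 7.** *With $S$ as above, $\mathbb P(S>0)\le CL^{2K}e^{-cg}$.*

*Proof.* Uniformize the stationary chain at rate $R$. In one step, a type-$j$ job arrives with probability $\lambda_jL/R$, and any given type-$j$ job departs with probability $\mu_j/R$.

Let $n$ be the number of servers assigned a non-tight configuration, and let $b$ be the probability that the state is not good. One step changes $n$ by at most one, and $n$ can increase only from a state that is not good. By stationarity, a step therefore decreases $n$ with probability at most $b$. Call a step *exceptional* if it decreases $n$ or starts in a state that is not good. Each step is exceptional with probability at most $2b$.

Take any state with $n>0$, and choose a non-tight server $\ell$. With probability at least $cL^{-2K}$, the next steps are exactly the departures of all jobs in $\ell$ and in the draining server (if any), followed by an arrival. This takes at most $2K+1$ steps.

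Just before that arrival, no server is draining and $\ell$ is empty. Hence $Z\ge k^\ell$, so $\ell$ is releasable. Suppose this state is good. Then (12) shows that it is not settled, and that Step 2 of Algorithm 1 moves a non-tight server to a tight configuration. So the arrival step is exceptional, whether or not the state is good.

A union bound gives $cL^{-2K}\,\mathbb P(n>0)\le2(2K+1)b$. The events $\{n>0\}$ and $\{S>0\}$ coincide, so Proposition 2 completes the proof. ∎

**Proof of Theorem 1(b).** By (4),
$$\Delta^{\rm PRA}(L)=\mathbb ES+\mathbb E[p^\star\cdot Z]+\sum_j(u_j-p_j^\star)(L\rho_j-\mathbb EY_j).$$
Since $S\le CL$, Lemma 7 bounds the first term by $CL^{2K+1}e^{-cg}$.

By (11), $p^\star\cdot Z\le Cg$ in good states. In all states, $p^\star\cdot Z\le CL$. By Proposition 2, the second term is at most $Cg+CLe^{-cg}$.

Again by (11), a type with $p_j^\star<u_j$ is never rejected in a good state. By (1), the third term is at most $CLe^{-cg}$.

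Altogether, $\Delta^{\rm PRA}(L)\le Cg+CL^{2K+1}e^{-cg}$. Any $C_0\ge\max\{1,(2K+1)/c\}$ gives the claim. ∎

## 7 Lower Bounds

Fix a Markov policy, and write $\Delta$ and $M$ for its loss and migration rate. The constants below do not depend on the policy. Part (a) of Theorem 2 uses the usual central limit argument at a degenerate optimum. Part (b) carries the logarithmic lower bound of [4] over to our model. Part (c) is specific to packing.

**Proof of Theorem 2(a).** For any minimizer $p$ of $\phi$,
$$u\cdot Y\le Lv(p)+(u-p)\cdot Y^\infty=LU^\star+(u-p)\cdot(Y^\infty-L\rho).$$
Apply this to two minimizers $p\ne\tilde p$ and take the smaller bound. Since $\min\{a,b\}=\frac12(a+b-|a-b|)$ and $\mathbb EY^\infty=L\rho$,
$$\Delta\ge\tfrac12\,\mathbb E\big|(p-\tilde p)\cdot(Y^\infty-L\rho)\big|.$$
By the central limit theorem, the right side is at least $c\sqrt L$ for large $L$. ∎

**Proof of Theorem 2(b).** Let $W=Lv(p^\star)-p^\star\cdot Y$. This quantity is nonnegative and is unaffected by migrations. By (2), $\mathbb EW\le\Delta$. Put $s=\lfloor2\Delta/p_j^\star\rfloor+1$. Markov's inequality gives $\mathbb P(W<sp_j^\star)\ge1/2$.

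Uniformize the stationary chain at rate $R$. Each step is a type-$j$ arrival with the constant probability $\alpha=\lambda_jL/R\in(0,1)$, independently of the past. Suppose $W<sp_j^\star$ and the next $s$ steps are all type-$j$ arrivals. Then one of them must be rejected, since $W$ cannot become negative.

By (1), (2) and $p_j^\star<u_j$, a given step is a type-$j$ rejection with probability at most $C\Delta/L$. Hence
$$\tfrac12\alpha^s\le Cs\Delta/L\le Cs^2/L.$$
This forces $s\ge c\log L$, and so $\Delta\ge c\log L$ for large $L$. ∎

**Proof of Theorem 2(c).** Let $\mathcal T=\{k_j:k\text{ is tight}\}$. By assumption, $\mathcal T$ contains no two consecutive integers. Call server $\ell$ *fragmented* if $\hat k_j^\ell\notin\mathcal T$, and let $B$ be the number of fragmented servers.

A fragmented server has a non-tight placement. So $\delta_0B\le W$, and $\mathbb EB\le\Delta/\delta_0$. With $s=\lfloor2\Delta/\delta_0\rfloor+1$, we get $\mathbb P(B<s)\ge1/2$.

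Define $d(i)=\min\{i/s,1\}$ and $f(n)=\sum_{i=1}^nd(i)$. The function $f$ is nondecreasing and $1$-Lipschitz. Each migration changes $B$ by at most two, so migrations contribute at least $-2M$ to the stationary drift of $f(B)$. The remaining contributions are as follows.

- A type-$j$ arrival contributes at least $-d(B)$.
- A type-$j$ departure from a server that is not fragmented makes it fragmented, and contributes $d(B+1)$. Such servers hold at least $Y_j-KB$ type-$j$ jobs.
- A type-$j$ departure from a fragmented server contributes at least $-1$. Such servers hold at most $KB$ jobs.
- Arrivals and departures of other types contribute zero.

The stationary drift is zero, so
$$2M\ge\mathbb E\big[-\lambda_jL\,d(B)+\mu_j(Y_j-KB)\,d(B+1)-\mu_jKB\big].$$
We have $0\le d\le1$ and $d(B+1)-d(B)=\mathbf 1\{B<s\}/s$. Rearranging gives
$$\frac{\lambda_jL}{2s}\le\mu_j\,\mathbb E(L\rho_j-Y_j)^++2\mu_jK\,\mathbb EB+2M.$$
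By (2) and $Y_j\le Y_j^\infty$,
$$\mathbb E(L\rho_j-Y_j)^+=L\rho_j-\mathbb EY_j+\mathbb E(Y_j-L\rho_j)^+\le C\Delta+\sqrt{L\rho_j}.$$
Part (b) gives $\Delta\ge1$ for large $L$, so $s\le C\Delta$. We conclude that
$$L\le C\Delta\,(\Delta+\sqrt L+M).$$
If $\Delta\le\sqrt L$, this yields the claim. If $\Delta>\sqrt L$, the claim is immediate. ∎

## 8 Conclusions

Pricing spare slots raises the guarantee of [1] from $1/2$ to $1$ for every workload, without traffic rates and even without migration. For regular workloads, migrating a vanishing fraction of the jobs reduces the loss to $O(\log L)$. Under the conditions of Theorem 2(c), the tradeoff between loss and migration is optimal up to constants.

Our constants depend on the instance, and we have not tried to optimize them or the tolerance $\varepsilon_0$. The best choice of $g$ differs between regular and singular workloads, and we leave open how to tune it from the state alone. We also make no claim that $O(\log L)$ is the best order for regular workloads in which every $p_j^\star$ equals $0$ or $u_j$.

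## Appendix

### A Proof of Lemma 1

Suppose the lemma fails. Then there are $\varepsilon_n\to0$ and vectors $0\le p^n\le u+\varepsilon_n\mathbf 1$ for which no suitable $p'$ exists. Pass to a subsequence along which $p^n$ converges and the three sets
$$\{j:p_j^n=0\},\qquad\{j:p_j^n>u_j-\varepsilon_n\},\qquad\{k\in\mathcal K:p^n\cdot k>v(p^n)-\varepsilon_n\}$$
do not depend on $n$. The limit $p'$ satisfies $0\le p'\le u$. By continuity, it has properties 1–3 for every $p^n$ in the subsequence. For large $n$ it is also within distance $\delta$ of $p^n$, a contradiction. ∎

### B Proof of Lemma 2

We use induction over events. A departure increases $Z$ and creates no draining server.

Consider a type-$j$ arrival with $Z_j>g$. Draining servers contribute at most $Km\le g$ to the sum $Z_j=\sum_\ell(k_j^\ell-\hat k_j^\ell)$. So some server that is not draining has an empty type-$j$ slot. Filling this slot is feasible by monotonicity, and it leaves $Z_j>g-1\ge K$.

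A reassignment changes $Z$ by $k^+-k^\ell$, where $k^\ell\le Z$ before the arrival. If a type-$j$ job was just admitted, we still have $Z_j\ge K\ge k_j^\ell$. So $Z$ stays nonnegative. A reassignment creates at most one draining server, and it occurs only when fewer than $m$ are draining.

Under PRA, Steps 2 and 3 never occur at the same arrival. In Step 3, the only draining server has $\hat k_i^\ell>k_i^\ell$ for the type $i$ being moved. Since $Z_i\ge0$, another server has an empty type-$i$ slot, and that server is not draining. The migration is therefore feasible. It leaves $Z$ unchanged and lowers $N$ by one. ∎

### C Proof of Lemma 6

The jumps of $V$ are bounded, and the event rate is at most $R$. So for $\theta\in(0,1]$,
$$\mathcal Ge^{\theta V}\le\theta e^{\theta V}(\mathcal GV+C\theta L).$$
Use (10) and $g\ge\log L$. For a sufficiently small constant $\theta$ and large $L$, the right side is at most $c_1\theta e^{\theta V}(\gamma L/4-V)$. Hence
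$$\mathbb E\big[e^{\theta V}(V-\gamma L/4)\big]\le0.$$
Split this expectation at $V=\gamma L/2$ and use $V\ge0$. We get
$$\mathbb E\big[e^{\theta V}\mathbf 1\{V\ge\gamma L/2\}\big]\le e^{\theta\gamma L/2}.$$
Therefore $\mathbb P(V>\gamma L)\le e^{-\theta\gamma L/2}$. ∎
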